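\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\d{\mathrm{d}}
\def\eps{\epsilon}
\def\E{\mathbb{E}} \def\P{\mathbb{P}} \def\R{\mathbb{R}}
\def\T{\mathbb{T}} \def\Z{\mathbb{Z}}
\def\cC{\mathcal{C}} \def\cD{\mathcal{D}} \def\cE{\mathcal{E}}
\def\cF{\mathcal{F}} \def\cG{\mathcal{G}} \def\cH{\mathcal{H}}
\def\cI{\mathcal{I}} \def\cK{\mathcal{K}} \def\cL{\mathcal{L}}
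\def\cN{\mathcal{N}} \def\cP{\mathcal{P}} \def\cS{\mathcal{S}}
\def\cW{\mathcal{W}} \def\cY{\mathcal{Y}} \def\cZ{\mathcal{Z}}
\def\fR{\mathfrak{R}} \def\fJ{\mathfrak{J}} \def\sL{\mathsf{L}}
\def\bx{\boldsymbol{x}} \def\by{\boldsymbol{y}} \def\bo{\boldsymbol{\omega}}
\DeclareMathOperator{\res}{res}

\title{What one simulation can learn in mean field optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which classes of feedback controls can be trained on a single simulation of $N$ diffusing particles without learning the future noise. For bounded coefficients and non-degenerate additive noise, only the spatial slices $x\mapsto\alpha(t,x,\mu)$ of the feedbacks matter. If the slices have Rademacher complexity $\fR$, then for every $\kappa>0$ the in-sample and out-of-sample costs differ by at most $C_\kappa\fR^{1-\kappa}$, up to a term that depends only on the interaction. This is essentially the rate of static regression. In continuous time it requires no bound on the Lipschitz constants, and none on the complexity in time or in the measure. On the torus, we also show that overlearning is absent if and only if the slices satisfy a uniform law of large numbers.
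\end{abstract}

\section{Introduction}
\label{sec:intro}

A direct way to solve a stochastic control problem is to represent the feedback by a neural network and to minimize its average cost over simulated trajectories. This method was introduced by Han and E \cite{HE} and was carried over to mean field control (MFC) by Carmona and Lauri\`ere \cite{CL}. Soner, Teichmann and Yan \cite{STY} proposed to draw the noise of one $N$-particle system once and for all, and to train on it a network that reads time, the state and the empirical measure. In discrete time, they prove that the computed value converges when first $N$, and then the size of the network, tend to infinity.

The order of these limits matters. Reppen and Soner \cite{RS} showed that a network which is large relative to the sample \emph{overlearns}: it stores the future noise in its weights and beats every adapted control. The basic question about the method is therefore which hypothesis classes can be trained on $N$ paths, and with what error. We answer it for controlled drifts with non-degenerate additive noise.

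\medskip
\noindent\emph{Existing analyses of training on a fixed sample.}
The estimates of \cite{RS,STY} use the Rademacher complexity of the pathwise costs. These costs involve the whole closed-loop dynamics, and their complexity is usually estimated through Lipschitz dependence on the parameters. See He, Filipovi\'c and Gonon \cite{HFG} for random features and Marion \cite{Mar} for neural differential equations. In general this route counts the parameters of all dates, and Gr\"onwall's lemma brings in the exponential of the Lipschitz constant of the feedback. Baros, Cohen and Reisinger \cite{BCR} obtain fast rates in discrete time by adding an entropy penalty and solving backward. Further error analyses are given in \cite{BCSW,CL,HPBL}.

\medskip
\noindent\emph{Regularization by noise.}
The closest earlier result is the Glivenko--Cantelli theorem for stochastic differential equations of Holding \cite[Theorem 2.4]{Hol}. It applies to uniformly H\"older drifts that form a totally bounded set in a weighted supremum norm on space-time. For entropy $\eta^{-k}$, its exponent is at most $1/(2+k)$. Networks with unconstrained weights satisfy neither hypothesis, and classes with free time dependence violate the second.

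Like Holding, we use stochastic flows, through an estimate of Mohammed, Nilssen and Proske \cite{MNP}. Averaging a drift along Brownian paths goes back to Davie \cite{Dav}; see also \cite{CG}. Comparing an arbitrary path with the flow is the method of Shaposhnikov \cite{Sha}. These works treat a drift that is fixed in advance. Here a new drift is chosen at every instant, with knowledge of all the noise.

\medskip
\noindent\emph{Contributions of this paper.}
\begin{itemize}
\item Theorem \ref{thm:rate} bounds the generalization error by the Rademacher complexity of the spatial slices, to any power less than one. No power greater than one is possible. In particular, one may use a different network at every date and arbitrarily many features of the measure.
\item Theorem \ref{thm:iff} and Corollary \ref{cor:iff} give a necessary and sufficient condition for the absence of overlearning in continuous time.
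\item For the Euler scheme with step $\tau$, the Lipschitz constant $K$ of the slices enters only through $K\sqrt\tau$. Example \ref{ex:euler} shows that some such term is necessary.
\item These results follow from Theorem \ref{thm:ulln}, a law of large numbers for diffusions whose drift is selected after seeing the noise. Its proof combines an estimate of Davie's type that is uniform in $N$ with a multiscale scheme that preserves Rademacher complexity.
\end{itemize}

\medskip
\noindent\emph{Organization of the paper.}
Section \ref{sec:problem} defines the control problems, and Section \ref{sec:results} states the main results. Section \ref{sec:ulln} proves the uniform law of large numbers, and Section \ref{sec:conv} applies it to MFC. The converse is proved in Section \ref{sec:over}, and Section \ref{sec:concl} concludes. A contraction lemma is proved in the Appendix.

\subsection{Notations}

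The state space $E$ is $\R^d$ or $\T^d=(\R/2\pi\Z)^d$, and functions on $\T^d$ are regarded as periodic functions on $\R^d$. We write $|\cdot|$ for the maximum norm. The set $\cP_1(E)$ of probability measures with a first moment carries the Wasserstein distance $\cW_1$. We fix $\sigma>0$ and set $P_rg(x):=\E g(x+\sigma\sqrt r Z)$, where $Z$ is a standard Gaussian vector of the appropriate dimension.

The number $N$ of particles is suppressed from the following notation. Let $\xi_1,\dots,\xi_N$ be independent symmetric signs. For a class $\cF$ of real functions on a set $S$, define
$$
\fR(\cF;s):=\E\sup_{g\in\cF}\frac1N\sum_{i=1}^N\xi_i g(s_i),\quad s\in S^N,
\qquad \fR(\cF):=\sup_{s\in S^N}\fR(\cF;s).
$$
If $S=E$, we also use the smoothed complexity
$$
\fR^r(\cF):=\sup_{\bx\in E^N}\E\,\fR(\cF;\bx+\sigma\sqrt rZ).
$$
If $S=\T^d$, then $\bar\fR(\cF)$ is the mean of $\fR(\cF;s)$ over independent uniform points. We use the following standard facts; see \cite{BLM,LT}.
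\begin{itemize}
\item[(R1)] $\fR(P_r\cF)\le\fR^r(\cF)\le\fR(\cF)$, and $\fR^r(\cF)$ is non-increasing in $r$.
\item[(R2)] For independent $s_i$, $\ \E\sup_g\frac1N\sum_i(g(s_i)-\E g(s_i))\le2\,\E\fR(\cF;s)$.
\item[(R3)] For $k$ classes bounded by one, $\fR(\cup_j\cF_j;s)\le\max_j\fR(\cF_j;s)+\sqrt{2\log k/N}$.
\item[(R4)] Complexity is subadditive under sums of classes. If $S$ is split into finitely many parts, then $\fR(\cF)$ is at most the sum of the complexities of the restrictions.
\end{itemize}
All random suprema below are suprema of continuous functions of the sampled paths, so they are measurable.

\section{Control problems}
\label{sec:problem}

Let $A\subset[-1,1]^q$ be closed. We are given a drift $b(t,x,\mu,a)\in\R^d$, a running cost $\ell(t,x,\mu,a)$ and a terminal cost $G(x,\mu)$, where $(t,x,\mu,a)\in[0,1]\times E\times\cP_1(E)\times A$. The interaction is described by a non-empty family $\cG$ of $1$-Lipschitz functions $E\to[-1,1]$, through
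$$
d_\cG(\mu,\nu):=\sup_{g\in\cG}|\mu(g)-\nu(g)|.
$$

\begin{assumption}[Standing Assumption]
\label{asm:main}
The functions $b,\ell,G$ are bounded by one. They are Lipschitz, with a constant $c_*\ge1$, for the distance $|t-t'|+|x-x'|+d_\cG(\mu,\mu')+|a-a'|$.
\end{assumption}

Other bounds and horizons reduce to these by rescaling. Let $\mathsf n(\eta)$ be the $\eta$-covering number of $[0,1]\times\cP_1(E)$ for $|t-t'|+d_\cG$, and set
$$
\delta_N:=\fR(\cG)+\inf_{\eta>0}\Big\{\eta+\sqrt{\log(2\mathsf n(\eta))/N}\Big\}.
$$
This number depends only on the model. If $\cG$ is finite, as in the Kuramoto model, then $\delta_N=O(\sqrt{\log N/N})$. On the torus, compactness gives $\delta_N\to0$ for every $\cG$, so that all $\cW_1$-Lipschitz interactions are covered.

\subsection{Mean field optimal control problem}

Let $\cC$ be the set of Borel maps $\alpha:[0,1]\times E\times\cP_1(E)\to A$ that are Lipschitz in $(x,\mu)$, with a constant that depends on $\alpha$ but not on $t$. Write $\psi^\alpha(t,x,\mu):=\psi(t,x,\mu,\alpha(t,x,\mu))$. For a fixed initial law $\mu_0\in\cP_1(E)$, the state and the cost are
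$$
\d X_t=b^\alpha(t,X_t,\cL(X_t))\,\d t+\sigma\,\d W_t,\qquad \cL(X_0)=\mu_0,
$$
$$
J(\alpha):=\E\Big[\int_0^1\ell^\alpha(t,X_t,\cL(X_t))\,\d t+G(X_1,\cL(X_1))\Big].
$$
The value is $v:=\inf_{\alpha\in\cC}J(\alpha)$.

\subsection{$N$-particle system}

Draw independent copies $(X_0^i,W^i)$, $i\le N$, of $(X_0,W)$. We treat continuous time and the Euler scheme together. For $\tau=0$ set $\underline t:=t$, and for $\tau\in\{1,\frac12,\frac13,\dots\}$ set $\underline t:=\tau\lfloor t/\tau\rfloor$. The particles and their in-sample cost are
$$
X^i_t=X^i_0+\int_0^tb^\alpha(\underline s,X^i_{\underline s},\mu^N_{\underline s})\,\d s+\sigma W^i_t,
\qquad \mu^N_t:=\frac1N\sum_{i=1}^N\delta_{X^i_t},
$$
$$
\fJ^N(\alpha):=\frac1N\sum_{i=1}^N\Big[\int_0^1\ell^\alpha(\underline t,X^i_{\underline t},\mu^N_{\underline t})\,\d t+G(X^i_1,\mu^N_1)\Big].
$$
The same noise is used for every $\alpha$.

\section{Learning from one simulation}
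\label{sec:results}

\subsection{Hypothesis class}

A hypothesis class is any non-empty $\cN\subset\cC$, and it may depend on $N$. The algorithm of \cite{STY} aims to compute
$$
V^N:=\inf_{\alpha\in\cN}\fJ^N(\alpha).
$$
The \emph{slices} of $\cN$ are the real functions
$$
\cS:=\{\alpha^j(t,\cdot,\mu)\ :\ \alpha\in\cN,\ t\in[0,1],\ \mu\in\cP_1(E),\ j\le q\}.
$$
The \emph{frozen feedback} of $\alpha$ is $\hat\alpha(t,x):=\alpha(\underline t,x,\mu^N_{\underline t})$, where $\mu^N$ is the empirical flow that $\alpha$ produces on the training noise. It is a random element of $\cC$, and $J(\hat\alpha)$ is its cost for an infinite population with fresh noise. We measure generalization by
$$
\cE^N:=\sup_{\alpha\in\cN}|\fJ^N(\alpha)-J(\hat\alpha)|.
$$
This quantity controls the output of any training procedure. Let $v_\cN$ be the infimum of $J$ over the elements of $\cN$ that depend only on $(\underline t,x)$. These satisfy $\hat\alpha=\alpha$. Hence, for every $\eta$-minimizer $\alpha$ of $\fJ^N$ over $\cN$,
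\begin{equation}
\label{eq:value}
v-\cE^N\le V^N\le v_\cN+\cE^N,\qquad J(\hat\alpha)\le v_\cN+2\cE^N+\eta.
\end{equation}

\begin{remark}
One cannot replace $J(\hat\alpha)$ by $J(\alpha)$ without restricting the dependence on the measure. On the torus, take $b=G=0$, $\ell=a$, a uniform $\mu_0$, and $\alpha(t,x,\mu)=1\wedge M\cW_1(\mu,\mu_0)$. The slices are constants. Yet $J(\alpha)=0$, while $\fJ^N(\alpha)=1$ for large $M$.
\end{remark}

\subsection{Main results}

\begin{theorem}[Generalization at the static rate]
\label{thm:rate}
For every $\kappa\in(0,1)$ there is a constant $C=C(\kappa,d,q,\sigma,c_*)$ such that, for all $N$, $\tau$ and $\cN$,
$$
\E\,\cE^N\le C\big(\fR(\cS)+\delta_N+K\sqrt\tau\big)^{1-\kappa}.
$$
Here $K\ge1$ is a common Lipschitz constant of the slices. If $\tau=0$, the last term is absent and no such constant needs to exist.
\end{theorem}

\begin{example}[Neural networks]
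Let $A=[-1,1]^q$, and consider ReLU networks with clipped outputs, $\mathsf W\ge2$ weights and $\mathsf D$ layers. Allow the weights to depend on $(t,\mu)$ in any way compatible with $\alpha\in\cC$. This includes feeding time and any number of features of $\mu$ to the first layer, since these inputs only change its biases. The slices have pseudo-dimension $O(\mathsf{WD}\log\mathsf W)$ by \cite{BHLM}, so that
$$
\fR(\cS)\le C\sqrt{\mathsf{WD}\log\mathsf W/N}.
$$
Suppose that $\mathsf{WD}\log\mathsf W=o(N)$, $\delta_N+K\sqrt\tau\to0$ and $v_\cN\to v$. By \eqref{eq:value}, $V^N\to v$ in $L^1$, and the frozen minimizers are asymptotically optimal. The total number of trained parameters may be much larger than $N$.
\end{example}

For the converse we work on the torus with $A=[-1,1]$. A class $\cS$ of Lipschitz functions $\T^d\to[-1,1]$ is \emph{balanced} if $\lambda\cS\subset\cS$ for $|\lambda|\le1$. Let $\cN(\cS)$ consist of the feedbacks $\alpha(t,x)$ for which $t\mapsto\alpha(t,\cdot)$ is a step function with values in $\cS$.

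\begin{theorem}[Characterization of overlearning]
\label{thm:iff}
Let $E=\T^d$ and $\tau=0$.
\begin{enumerate}
\item[(i)] For every model and every hypothesis class,
$$\E\,\cE^N\le C(\bar\fR(\cS)+\delta_N)^{1/(5d+2)},\qquad C=C(d,q,\sigma,c_*).$$
\item[(ii)] There are a model and a constant $c=c(d,\sigma)>0$ such that, for every $N$ and every balanced $\cS$, the class $\cN(\cS)$ satisfies
$$\E V^N\le v-c\,\bar\fR(\cS)^5.$$
\end{enumerate}
\end{theorem}

Together with \eqref{eq:value}, this gives the following.

\begin{corollary}
\label{cor:iff}
Let $\tau=0$, let $\cS_N$ be balanced classes on $\T^d$, and use $\cN(\cS_N)$ with $N$ particles. The following are equivalent as $N\to\infty$.
\begin{enumerate}
\item[(a)] $\bar\fR(\cS_N)\to0$.
\item[(b)] $\E\,\cE^N\to0$ in every model satisfying Assumption \ref{asm:main}.
\item[(c)] $\liminf\E V^N\ge v$ in every such model.
\end{enumerate}
\end{corollary}

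\begin{remark}[Sharpness of the exponent]
Take $\tau=0$, $b=G=0$, $\ell=a$, a uniform $\mu_0$ and a balanced $\cS$. For $\cN(\cS)$ one has $\cE^N=\int_0^1\sup_{g\in\cS}(\mu^N_t-\mu_0)(g)\,\d t$. Desymmetrization gives $\E\,\cE^N\ge\frac12(\bar\fR(\cS)-N^{-1/2})$. For the $1$-Lipschitz functions in dimension $d\ge3$, both $\bar\fR(\cS)$ and $\fR(\cS)$ are of order $N^{-1/d}$. So Theorem \ref{thm:rate} fails for every exponent greater than one.
\end{remark}

\section{A uniform law of large numbers for diffusions}
\label{sec:ulln}

This section does not involve the control problem. Let $\omega:=X_0+\sigma W$ in $\R^d$, where $X_0$ has any law, and let $\bo=(\omega^1,\dots,\omega^N)$ be independent copies of $\omega$.

Let $\cF$ be a class of Lipschitz functions $\R^d\to[-1,1]$. Denote by $\cD(\cF)$ the set of Borel drifts $f:[0,1]\times\R^d\to\R^d$ such that $f^j(t,\cdot)\in\cF$ for all $t,j$, and $f$ is Lipschitz in $x$ with a constant depending only on $f$. Let $Y^f(\omega)$ solve
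$$
\dot Y_t=f(t,\omega_t+Y_t),\qquad Y_0=0,
$$
so that $\omega+Y^f$ is the diffusion with drift $f$. The path $Y^f$ belongs to the set $\cY$ of $1$-Lipschitz paths $[0,1]\to\R^d$ that start at zero. The residual of a general $y\in\cY$ is
$$
\res(f,\omega,y):=\int_0^1|\dot y_t-f(t,\omega_t+y_t)|\,\d t.
$$
Finally, let $\cH=-\cH$ be a class of continuous functions $\varphi(\omega,z)$ of a path and a point $z\in[-1,1]^d$, bounded by one and $1$-Lipschitz in $z$. Set $\Pi(f,\varphi):=\E\varphi(\omega,Y^f_1)$.

\begin{theorem}
\label{thm:ulln}
Let $\kappa\in(0,1)$, and suppose that $\eps>0$ satisfies $\fR^{\eps^{10}}(\cF)\le\eps$ and $\fR(\cH)\le\eps$. There is a random variable $\cZ$ with $\E\cZ\le C\eps^{1-\kappa}$ such that, simultaneously for all $f\in\cD(\cF)$, $\varphi\in\cH$ and $\by=(y^1,\dots,y^N)\in\cY^N$,
$$
\Big|\frac1N\sum_{i=1}^N\varphi(\omega^i,y^i_1)-\Pi(f,\varphi)\Big|
\le\cZ+\frac{C\eps^{-\kappa}}N\sum_{i=1}^N\res(f,\omega^i,y^i).
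$$
The constant $C$ depends only on $\kappa,d,\sigma$.
\end{theorem}

The proof occupies the rest of this section. Its main steps are as follows.
\begin{itemize}
\item We smooth the drift at a scale that is a power of $\eps$. Lemma \ref{lem:davie} shows that the error is small even along anticipating paths.
\item We replace the flow by a scheme on a bounded number of time scales. On each scale we impose the Lipschitz bound that the flow of a fixed drift satisfies with high probability.
\item Passing to the next scale costs only a logarithmic factor in complexity per unit of time.
\item The corrections needed to impose the Lipschitz bound have small mean and small complexity. Hence their empirical averages are small for all drifts at once.
\end{itemize}

\subsection{Three estimates}

The first lemma is a version of the $\ell^\infty$ contraction principle; compare \cite{FR,LDZK,SST}. We prove it in the Appendix.

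\begin{lemma}[Contraction]
\label{lem:contr}
Let $(u_\theta)$ be functions on $S'$ with $|u_\theta|\le B$ and $\fR(\{u_\theta\})\le\rho$, where $\rho>0$. Let $(g_\theta)$ be functions on $S$. Suppose that for each $s\in S$ there is a set $S'(s)\subset S'$ of at most $M$ points such that
$$
|g_\theta(s)-g_{\theta'}(s)|\le\max_{S'(s)}|u_\theta-u_{\theta'}|\qquad\text{for all }\theta,\theta'.
$$
Then $\fR(\{g_\theta\})\le C\rho\log^2(2+MB/\rho)$, with a universal constant $C$.
\end{lemma}

\begin{lemma}[Short-time flow]
\label{lem:flow}
Let $f$ be a Borel drift that is bounded by one and Lipschitz in $x$ uniformly in $t$. For $0\le s<t\le1$ set $D_{s,t}(y):=Y_t-y$, where $\dot Y_u=f(u,\omega_u+Y_u)$ and $Y_s=y$. Then, for $p\ge1$,
$$
\|D_{s,t}(y)-D_{s,t}(y')\|_{L^p}\le C(p,d,\sigma)\sqrt{t-s}\,|y-y'|.
$$
\end{lemma}

\begin{proof}
Consider $\d\Xi_u=\beta(u,\Xi_u)\,\d u+\d B_u$, $\Xi_0=z$, where $B$ is a standard Brownian motion and $\beta$ is smooth with compact support. By \cite[Proposition 7]{MNP}, $\sup_z\E|\partial_z\Xi_1|^p$ is bounded in terms of $p$, the dimension and $\|\beta\|_\infty$ only. Hence
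\begin{equation}
\label{eq:mnp}
\|\Xi^z_1-\Xi^{z'}_1\|_{L^p}\le C|z-z'|.
\end{equation}
By approximation and Fatou's lemma, this extends to bounded drifts that are Lipschitz in space.

Condition on $\omega_s$, and let $\varsigma:=t-s$ and $X:=\omega+Y$. With an independent Brownian motion $B'$, set
$$
\Xi_u:=\Big(\frac{X_{s+\varsigma u}}{\sigma\sqrt\varsigma},\ \int_0^uf(s+\varsigma w,X_{s+\varsigma w})\,\d w+B'_u\Big),\qquad u\in[0,1].
$$
This process solves an equation of the above form in $\R^{2d}$, with a drift bounded by $1+1/\sigma$. Its second component at $u=1$ is $D_{s,t}(y)/\varsigma+B'_1$. Changing $y$ to $y'$ moves its initial point by $|y-y'|/(\sigma\sqrt\varsigma)$. Now apply \eqref{eq:mnp}.
\end{proof}

The third lemma is an averaging estimate in $dN$ dimensions whose constants do not depend on $N$. The union bound over Lipschitz paths follows \cite{Dav,Sha}, and the dyadic conditioning is in the spirit of \cite{Le}. For $F:[0,1]\times(\R^d)^N\to\R$ and $\by\in\cY^N$, set
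$$
T_s(F,\by):=\int_s^1P_sF(t,\bo_{t-s}+\by_t)\,\d t,\qquad 0\le s\le1,
$$
where $P_s$ acts on all $dN$ space variables.

\begin{lemma}[Averaging along anticipating paths]
\label{lem:davie}
Let $\cK$ be a finite family of Borel functions $F(t,\bx)$, bounded by $2$ and lower semicontinuous in $\bx$. Suppose that each changes by at most $4/N$ when one particle is moved. Then, for $0<r\le1$,
\begin{equation}
\label{eq:lipT}
|T_r(F,\by)-T_r(F,\tilde\by)|\le Cr^{-1/2}\max_i\|y^i-\tilde y^i\|_\infty,
\end{equation}
\begin{equation}
\label{eq:davie}
\E\max_{F\in\cK}\sup_{\by\in\cY^N}\big[T_0(F,\by)-T_r(F,\by)\big]\le C\Big(r^{1/6}+\sqrt{r\log|\cK|/N}\Big),
\end{equation}
where $C=C(d,\sigma)$.
\end{lemma}

\begin{proof}
As a function of one particle, $P_rF$ is the Gaussian smoothing of a function with oscillation at most $4/N$. Its gradient in that particle is therefore at most $C/(N\sqrt r)$. This gives \eqref{eq:lipT}.

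Let $s\le1/2$. Fix $F$ and a deterministic $\by$, and for $t\ge2s$ set
$$
\vartheta_t:=P_sF(t,\bo_{t-s}+\by_t)-P_{2s}F(t,\bo_{t-2s}+\by_t).
$$
Then $|T_s-T_{2s}|\le2s+|\int_{2s}^1\vartheta_t\,\d t|$. Given the past up to time $t-2s$, the variable $\vartheta_t$ is a centered function of the $N$ independent increments on $[t-2s,t-s]$. Its differences are bounded by $4/N$. By McDiarmid's inequality, it is conditionally sub-Gaussian with variance proxy $4/N$.

For each $u$, the sum $s\sum\vartheta_t$ over $t\in(u+s\Z)\cap[2s,1]$ is thus a sum of at most $1/s$ martingale differences, and it has variance proxy $4s/N$. Average over $u\in[0,s]$. By Jensen's inequality, $\int_{2s}^1\vartheta_t\,\d t$ has the same variance proxy.

For $\rho\le1$, the set $\cY^N$ has a $\rho$-net of cardinality $e^{CN/\rho}$ in the supremum norm. The sub-Gaussian maximal inequality and \eqref{eq:lipT} give
$$
\E\max_F\sup_{\by}|T_s-T_{2s}|\le C\Big(s+\frac\rho{\sqrt s}+\sqrt{\frac s\rho}+\sqrt{\frac{s\log|\cK|}N}\Big).
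$$
Choose $\rho=s^{2/3}$ and sum over $s=2^{-k}r$, $k\ge1$. This proves \eqref{eq:davie}, because $T_0\le\liminf_{s\to0}T_s$ by lower semicontinuity and Fatou's lemma.
\end{proof}

\subsection{Smoothing the drift}

Fix an integer $m\ge84/\kappa$, and set
$$
n:=\lfloor\eps^{-6/m}\rfloor,\qquad h_l:=n^{-l},\qquad h:=h_m.
$$
The left side in Theorem \ref{thm:ulln} is at most $2$. So we may assume that $\eps$ is small, and in particular that $n\ge2$. Then
\begin{equation}
\label{eq:param}
\eps^6\le h\le2^m\eps^6,\qquad n^7\le\eps^{-\kappa/2}.
\end{equation}
In the rest of this section, $C$ depends only on $\kappa,d,\sigma$, and $\sL\ge1$ denotes a factor of the form $C\log^C(1/\eps)$. Both may change from line to line. Our inductions have at most $m$ steps, so they respect this convention.

Let $\cI_l$ be the partition of $[0,1]$ into intervals of length $h_l$. For $f\in\cD(\cF)$ set $\bar f:=P_{h^{5/3}}f$. This drift is bounded by one and has Lipschitz constant at most $Ch^{-5/6}$. Since $h^{5/3}\ge\eps^{10}$, (R1) gives
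\begin{equation}
\label{eq:smooth}
\fR(P_{h^{5/3}}\cF)\le\eps,\qquad\fR^{h^{4/3}}(\cF)\le\eps.
\end{equation}

\begin{lemma}
\label{lem:Z0}
We have $\E\cZ_0\le C\eps$, where
$$
\cZ_0:=\sup_{f\in\cD(\cF)}\ \sup_{\by\in\cY^N}\ \frac1N\sum_{i=1}^N\sum_{I\in\cI_m}\Big|\int_I(f-\bar f)(t,\omega^i_t+y^i_t)\,\d t\Big|.
$$
\end{lemma}

\begin{proof}
Let $r:=h^{4/3}$ and $r':=h^{5/3}$. For each array of signs $\theta=(\theta_{i,I})$, define
$$
F_\theta(t,\bx):=\sup_{g\in\cF}\frac1N\sum_{i=1}^N\theta_{i,I}\,(g-P_{r'}g)(x_i),\qquad t\in I\in\cI_m.
$$
These $2^{N/h}$ functions satisfy the assumptions of Lemma \ref{lem:davie}. Treating each coordinate of $f$ separately, we have $\cZ_0\le d\,\max_\theta\sup_{\by}T_0(F_\theta,\by)$. By (R2), (R4) and \eqref{eq:smooth},
$$
P_rF_\theta\le\sup_{g\in\cF}\|P_rg-P_{r+r'}g\|_\infty+4\eps\le Cr'/r+4\eps.
$$
Hence \eqref{eq:davie} gives $\E\cZ_0\le C(\eps+r'/r+r^{1/6}+\sqrt{r/h})\le C(\eps+h^{1/6})$. We conclude by \eqref{eq:param}.
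\end{proof}

\subsection{A multiscale scheme}

For an interval $I$ with left endpoint $s\in h\Z$, let $Q_I:=[-s,s]^d$ and $\Gamma_I:=Q_I\cap h^2\Z^d$. Set $\lambda_l:=n\sqrt{h_l}$, and note that $\lambda_l\le n^{-2}$ for $l\ge6$.

For $6\le l\le m$ and $I\in\cI_l$, we define maps $S_I,\hat S_I:Q_I\to[-h_l,h_l]^d$, which depend on $f$ and $\omega$. On the finest scale,
$$
S_I(y):=\int_I\bar f(t,\omega_t+y)\,\d t,\qquad I\in\cI_m.
$$
On each scale, $\hat S_I$ is the coordinatewise regularization
\begin{equation}
\label{eq:reg}
\hat S^j_I(y):=h_l\wedge\min_{z\in\Gamma_I}\big[S^j_I(z)+\lambda_l|y-z|\big].
\end{equation}
It is $\lambda_l$-Lipschitz for every $f$ and $\omega$. If $I\in\cI_{l-1}$ is the union of the consecutive intervals $I_1,\dots,I_n\in\cI_l$, we compose:
\begin{equation}
\label{eq:comp}
z_1:=y,\qquad z_{k+1}:=z_k+\hat S_{I_k}(z_k),\qquad S_I(y):=\sum_{k=1}^n\hat S_{I_k}(z_k).
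\end{equation}
Here $z_k\in Q_{I_k}$, so the definition makes sense. Since $(1+\lambda_l)^n\le2$, any points $u_k\in Q_{I_k}$ and $u_{n+1}\in\R^d$ satisfy
\begin{equation}
\label{eq:shadow}
|u_{n+1}-u_1-S_I(u_1)|\le2\sum_{k=1}^n|u_{k+1}-u_k-\hat S_{I_k}(u_k)|.
\end{equation}
For the same reason, the composed maps $S_I$ are $1$-Lipschitz. The finest ones are $Ch^{1/6}$-Lipschitz. Therefore
\begin{equation}
\label{eq:Delta}
\sup_{Q_I}|S_I-\hat S_I|\le\Delta_I+Ch^2,\qquad\text{where}\quad\Delta_I(f,\omega):=\max_{\Gamma_I}|S_I-\hat S_I|.
\end{equation}

We first show that the scheme is accurate for each fixed drift. Let $D_{s,t}$ be as in Lemma \ref{lem:flow} for the drift $\bar f$, and write $D_I:=D_{s,t}$ for $I=[s,t]$.

\begin{lemma}[Accuracy]
\label{lem:acc}
For each $f\in\cD(\cF)$ there is an event $\Omega_f$ with $\P(\Omega_f^c)\le C\eps$ on which
\begin{equation}
\label{eq:good}
|D_{s,t}(y)-D_{s,t}(y')|\le n\sqrt{t-s}\,(|y-y'|+h^2)
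\end{equation}
for all $s<t$ in $h\Z\cap[0,1]$ and all $y,y'\in[-1,1]^d$. On this event,
\begin{equation}
\label{eq:acc}
\sup_{Q_I}|S_I-D_I|+\sup_{Q_I}|\hat S_I-D_I|\le C\eps h_l,\qquad I\in\cI_l,\quad 6\le l\le m.
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta:=1-1/(4m)$ and $p:=6md$. By Lemma \ref{lem:flow} and Kolmogorov's criterion, the $\beta$-H\"older seminorm of $D_{s,t}$ on $[-1,1]^d$ has $L^p$ norm at most $C\sqrt{t-s}$. Let $\Omega_f$ be the event that this seminorm is at most $\sqrt{n(t-s)}$ for all pairs of grid times. Then
$$\P(\Omega_f^c)\le Ch^{-2}n^{-p/2}\le Ch\le C\eps.$$
Since $u^\beta\le h^{2(\beta-1)}(u+h^2)=\sqrt n\,(u+h^2)$ for $u\ge0$, we obtain \eqref{eq:good}.

We prove \eqref{eq:acc} by downward induction on $l$. For $I\in\cI_m$, the Lipschitz bound on $\bar f$ gives $|S_I-D_I|\le Ch^{-5/6}h^2\le C\eps h$. By \eqref{eq:good}, applying the operation \eqref{eq:reg} to $D_I$ changes it by at most $3h^2\le C\eps h_l$. This operation is non-expansive in the supremum norm. So the bound for $S_I$ implies the bound for $\hat S_I$. Finally, \eqref{eq:shadow} along the exact trajectory of $\bar f$ passes from the bounds for $\hat S_{I_k}$ to the bound for $S_I$.
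\end{proof}

The next lemma is the central step. It holds for arbitrary continuous paths $\omega$.

\begin{lemma}[Complexity]
\label{lem:compl}
For $6\le l\le m$, $I\in\cI_l$ and $j\le d$, consider the functions $(\omega,z)\mapsto S^j_I(z)$, $z\in\Gamma_I$, indexed by $f\in\cD(\cF)$. This class has complexity $\fR\le\sL\eps h_l$. The same bound holds for the class $\{\Delta_I(f,\cdot)\}_f$.
\end{lemma}

\begin{proof}
For $l=m$, move the supremum inside the time integral and use \eqref{eq:smooth}. This gives the bound $\eps h$.

Suppose that the bound $\rho:=\sL\eps h_l$ holds at a level $l\ge7$, and consider \eqref{eq:comp}. We compare two drifts $f,f'$ for the same $\omega$ and $y$, and mark the objects built from $f'$ with a prime. Set
$$
a_I:=\max_{\Gamma_I}|S_I-S'_I|.
$$
By \eqref{eq:reg}, $\sup_{Q_I}|\hat S_I-\hat S'_I|\le a_I$. As in \eqref{eq:shadow}, $|z_k-z'_k|\le2\sum_{p\le n}a_{I_p}$. Since $\lambda_l\le n^{-2}$, it follows that
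\begin{equation}
\label{eq:key}
|\hat S_{I_k}(z_k)-\hat S'_{I_k}(z'_k)|\le a_{I_k}+\frac2n\max_{p\le n}a_{I_p}\le3\max_{p\le n}w_p\,a_{I_p},
\end{equation}
where $w_k:=1$ and $w_p:=1/n$ for $p\ne k$.

Fix $k$, and apply Lemma \ref{lem:contr} with the auxiliary functions
$$
u_f(p,j,\omega,z):=3w_pS^j_{I_p}(z),\qquad p\le n,\quad j\le d,\quad z\in\Gamma_{I_p}.
$$
They are bounded by $3h_l$. By (R4), their complexity is at most $3d\rho\sum_pw_p\le6d\rho$. For each $(\omega,y)$, the maximum in \eqref{eq:key} involves at most $nd(3h^{-2})^d\le\eps^{-C}$ points. Hence each coordinate of $\hat S_{I_k}(z_k)$ has complexity at most $\sL\rho$. Summing over $k$ by (R4) gives $\sL n\rho=\sL\eps h_{l-1}$, which completes the induction.

For the last claim, use $|\Delta_I-\Delta'_I|\le2a_I$ and Lemma \ref{lem:contr} once more.
\end{proof}

\begin{corollary}
\label{cor:Z1}
We have $\E\cZ_1\le\sL\eps$, where
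$$
\cZ_1:=\sum_{l=6}^m\ \sum_{I\in\cI_l}\ \sup_{f\in\cD(\cF)}\frac1N\sum_{i=1}^N\Delta_I(f,\omega^i).
$$
\end{corollary}

\begin{proof}
We always have $\Delta_I\le2h_l$. So Lemma \ref{lem:acc} gives $\E\Delta_I(f,\omega)\le C\eps h_l$ for each $f$. By (R2) and Lemma \ref{lem:compl}, each supremum has mean at most $\sL\eps h_l$. There are $1/h_l$ intervals at level $l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ulln}}

\begin{proof}
\emph{Step 1.} (Approximate solutions follow the scheme). For $y\in\cY$, set
$$
e_l(f,\omega,y):=\sum_{I=[s,t]\in\cI_l}|y_t-y_s-\hat S_I(y_s)|.
$$
By \eqref{eq:shadow} and \eqref{eq:Delta}, $e_{l-1}\le2e_l+\sum_{I\in\cI_{l-1}}(\Delta_I+Ch^2)$. On the finest scale, \eqref{eq:Delta} and the Lipschitz bound on $\bar f$ give
$$
e_m\le\res(f,\omega,y)+\sum_{I\in\cI_m}\Big(\Big|\int_I(f-\bar f)(t,\omega_t+y_t)\,\d t\Big|+\Delta_I\Big)+C\eps.
$$
Therefore, for all $f$ and $\by$,
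\begin{equation}
\label{eq:e6}
\frac1N\sum_ie_6(f,\omega^i,y^i)\le C\Big(\frac1N\sum_i\res(f,\omega^i,y^i)+\cZ_0+\cZ_1+\eps\Big).
\end{equation}

\noindent\emph{Step 2.} (An upper envelope). Let $[z]$ be a point of $\Gamma:=[-1,1]^d\cap h^2\Z^d$ nearest to $z$. Define
$$
U_{f,\varphi}(\omega):=\sup_{y\in\cY}\big\{\varphi(\omega,[y_1])-2n\,e_6(f,\omega,y)\big\}\le1.
$$
Let $\Psi_t(z):=z+D_{t,1}(z)$, where $\Psi_1$ is the identity. The flow property gives
$$
y_1-Y^{\bar f}_1=\sum_{I=[s,t]\in\cI_6}\big[\Psi_t(y_t)-\Psi_t(y_s+D_I(y_s))\big].
$$
On $\Omega_f$, the estimates \eqref{eq:good} and \eqref{eq:acc} thus yield $|y_1-Y^{\bar f}_1|\le2n\,e_6(f,\omega,y)+Cn\eps$ for every $y\in\cY$. So $U_{f,\varphi}\le\varphi(\omega,Y^{\bar f}_1)+Cn\eps$ on $\Omega_f$, and
\begin{equation}
\label{eq:EU}
\E U_{f,\varphi}\le\Pi(\bar f,\varphi)+Cn\eps.
\end{equation}

\noindent\emph{Step 3.} (Complexity of the envelope). With $a_I$ as in Lemma \ref{lem:compl},
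$$
|U_{f,\varphi}-U_{f',\varphi'}|(\omega)\le\max\Big\{2\max_{z\in\Gamma}|\varphi-\varphi'|(\omega,z),\ 4n^7\max_{I\in\cI_6}a_I\Big\}.
$$
Form an auxiliary class from $2\varphi$ and the functions $4n^7S^j_I$, on the disjoint union of their domains. It is bounded by $4n$. By (R4), its complexity is at most $2\eps+4n^7\cdot dn^6\cdot\sL\eps h_6\le\sL n^7\eps$. Again at most $\eps^{-C}$ points are involved for each $\omega$. Lemma \ref{lem:contr} and (R2) give
$$
\E\cZ_2\le\sL n^7\eps,\qquad\text{where}\quad\cZ_2:=\sup_{f,\varphi}\Big\{\frac1N\sum_iU_{f,\varphi}(\omega^i)-\E U_{f,\varphi}\Big\}.
$$

\noindent\emph{Step 4.} (Conclusion). By definition, $\varphi(\omega,y_1)\le U_{f,\varphi}(\omega)+2n\,e_6(f,\omega,y)+h^2$. Average over the particles, and use \eqref{eq:e6}, \eqref{eq:EU} and $\cH=-\cH$. We obtain
$$
\Big|\frac1N\sum_i\varphi(\omega^i,y^i_1)-\Pi(\bar f,\varphi)\Big|\le\cZ'+\frac{Cn}N\sum_i\res(f,\omega^i,y^i),
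$$
where $\cZ':=\cZ_2+Cn(\cZ_0+\cZ_1+\eps)$. By Lemma \ref{lem:Z0}, Corollary \ref{cor:Z1} and \eqref{eq:param}, $\E\cZ'\le\sL n^7\eps\le C\eps^{1-\kappa}$.

It remains to replace $\bar f$ by $f$. For fixed $f$ and $\varphi$, choose $y^i=Y^f(\omega^i)$ above and take expectations. This gives $|\Pi(f,\varphi)-\Pi(\bar f,\varphi)|\le\E\cZ'$. The theorem follows with $\cZ:=\cZ'+\E\cZ'$.
\end{proof}

\section{Convergence}
\label{sec:conv}

Both upper bounds of Section \ref{sec:results} follow from one statement. Constants may now also depend on $q$ and $c_*$.

\begin{proposition}
\label{prop:main}
If $\eps>0$ and $\fR^{\eps^{10}}(\cS)+\delta_N+K\sqrt\tau\le\eps$, then $\E\,\cE^N\le C\eps^{1-\kappa}$.
\end{proposition}

\begin{proof}
\emph{Step 1.} (The classes). Let $\cF$ consist of zero and the functions
$$
x\mapsto\psi(t,x,\mu,\alpha(s,x,\nu)),\qquad\psi\in\{b^1,\dots,b^d,\ell\},\quad\alpha\in\cN,
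$$
where $t,s,\mu,\nu$ are arbitrary. Maurer's inequality \cite{Mau} states that composing $\R^q$-valued functions with $c_*$-Lipschitz maps, one for each sample point, gives a complexity of at most $\sqrt2c_*$ times the sum of the complexities of the coordinates. Apply it for fixed $(\psi,t,\mu)$. Then cover the pairs $(t,\mu)$ and use (R3). This gives
$$
\fR(\cF;\bx)\le C(\fR(\cS;\bx)+\delta_N)\qquad\text{for every }\bx.
$$

We add a state coordinate, numbered $0$, for the running cost. It is driven by an auxiliary independent Brownian motion, and no coefficient depends on it. For a fixed $t\in[0,1]$, let $\cH_t$ consist of the functions
$$
\pm z^0,\qquad\pm g(\omega_t+z),\quad g\in\cG,\qquad\pm c_*^{-1}G(\omega_t+z,\mu),\quad\mu\in\cP_1(E),
$$
where $g$ and $G$ ignore coordinate $0$. The same covering gives $\fR(\cH_t)\le C\delta_N$. By (R1), Theorem \ref{thm:ulln} applies to $\cF$ and $\cH_t$, with $C\eps$ in place of $\eps$.

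\smallskip
\noindent\emph{Step 2.} (Freezing the empirical flow). For each realization of the noise and each $\alpha\in\cN$, define
$$
f(t,x):=b(t,x,\mu^N_t,\hat\alpha(t,x)),\qquad f^0(t,x):=\ell(t,x,\mu^N_t,\hat\alpha(t,x)).
$$
Then $(f^0,f)\in\cD(\cF)$. Let $y^i\in\cY$ consist of the accumulated running cost of particle $i$ and of $X^i-X^i_0-\sigma W^i$. If $\tau=0$, the residuals of these paths vanish. If $\tau>0$, their average is at most
$$
\frac{CK}N\sum_{i=1}^N\int_0^1\big(\tau+|W^i_t-W^i_{\underline t}|\big)\,\d t.
$$
This bound does not depend on $\alpha$, and its mean is at most $CK\sqrt\tau\le C\eps$.

Let $\pi_t$ be the law at time $t$ of the diffusion with initial law $\mu_0$, drift $f$ and fresh noise. Apply Theorem \ref{thm:ulln} to $\cH_t$, the drift $(f^0,f)\mathbf 1_{[0,t]}$, and the paths $y^i$ stopped at $t$. We find that
\begin{equation}
\label{eq:chi}
\E\chi_t\le C\eps^{1-\kappa},\qquad\text{where}\quad\chi_t:=\sup_{\alpha\in\cN}d_\cG(\mu^N_t,\pi_t).
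\end{equation}
For $t=1$ we also find
\begin{equation}
\label{eq:cost}
\E\sup_{\alpha\in\cN}\Big|\fJ^N(\alpha)-\int_0^1\pi_t(f^0(t,\cdot))\,\d t-\pi_1(G(\cdot,\mu^N_1))\Big|\le C\eps^{1-\kappa}.
\end{equation}

\noindent\emph{Step 3.} (Restoring the interaction). Let $\nu_t$ be the mean field flow of $\hat\alpha$, and let $\|\cdot\|$ be the total variation norm, dual to the supremum norm. At time $s$, the drifts of $\pi$ and $\nu$ differ by at most
$$c_*d_\cG(\mu^N_s,\nu_s)\le c_*(\chi_s+\|\pi_s-\nu_s\|).$$
For $|g|\le1$, Duhamel's formula reads
$$
\pi_t(g)=\mu_0(P_tg)+\int_0^t\pi_s\big(f(s,\cdot)\cdot\nabla P_{t-s}g\big)\,\d s,
$$
and $|\nabla P_{t-s}g|\le C(t-s)^{-1/2}$. Subtracting the corresponding formula for $\nu$ gives
$$
\|\pi_t-\nu_t\|\le C\int_0^t\frac{\chi_s+\|\pi_s-\nu_s\|}{\sqrt{t-s}}\,\d s.
$$
By iteration, $\|\pi_t-\nu_t\|\le\tilde\chi_t:=C\int_0^t(t-s)^{-1/2}\chi_s\,\d s$. By \eqref{eq:chi}, $\E\tilde\chi_t\le C\eps^{1-\kappa}$.

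The quantity subtracted from $\fJ^N(\alpha)$ in \eqref{eq:cost} differs from $J(\hat\alpha)$ by at most
$$
C\Big(\int_0^1(\chi_t+\tilde\chi_t)\,\d t+\chi_1+\tilde\chi_1\Big).
$$
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Apply Proposition \ref{prop:main} with $\eps:=\fR(\cS)+\delta_N+K\sqrt\tau$, using (R1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}(i)]
For $r\le1$, the law of $x_i+\sigma\sqrt rZ_i$ on $\T^d$ has density at most $1/p:=Cr^{-d/2}$ with respect to the uniform law. So the $i$-th uniform point can be generated by tossing a coin with success probability $p$, using $x_i+\sigma\sqrt rZ_i$ on success and a suitable other law on failure. Apply Jensen's inequality first to the signs attached to the failures, and then to the coins. This gives $\bar\fR(\cS)\ge p\,\fR^r(\cS)$.

Thus $\fR^{\eps^{10}}(\cS)\le C\eps^{-5d}\bar\fR(\cS)$ for $\eps\le1$. Take $\eps:=C'(\bar\fR(\cS)+\delta_N)^{1/(5d+1)}$ with a large constant $C'$. If $\eps\le1$, apply Proposition \ref{prop:main} with $\kappa=1/(5d+2)$. Otherwise use $\cE^N\le4$.
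\end{proof}

\section{Overlearning}
\label{sec:over}

Consider the following model on $\T^d$, with uniform $\mu_0$ and $A=[-1,1]$:
\begin{equation}
\label{eq:model}
b=(a,0,\dots,0),\qquad\ell=-a\,e^{-\sigma^2(1-t)/2}\cos x^1,\qquad G=\sin x^1.
\end{equation}
It\^o's formula for $e^{-\sigma^2(1-t)/2}\sin x^1$ shows that $J(\alpha)=0$ for every $\alpha$. Thus $v=0$, and any expected in-sample gain comes from anticipation.

Let $w^i$ be the first coordinate of $\omega^i=X^i_0+\sigma W^i$, and set
$$
\gamma^i_t:=e^{-\sigma^2(1-t)/2}\cos w^i_t-\cos w^i_1.
$$
Suppose that particle $i$ receives actions $a^i_t$ with $|a^i_t|\le\lambda$. By Taylor's formula, its cost is at most
\begin{equation}
\label{eq:taylor}
\sin w^i_1-\int_0^1a^i_t\,\gamma^i_{\underline t}\,\d t+2\lambda^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:iff}(ii)]
We use the model \eqref{eq:model}. Let $\varrho:=\bar\fR(\cS)\le1$. Since $0\in\cS$, we have $\E V^N\le0$, so we may assume that $\varrho>0$. By separability there is a finite symmetric $\cS_0\subset\cS$ with $\bar\fR(\cS_0)\ge\varrho/2$. Set
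$$
F(\gamma,\bx):=\max_{g\in\cS_0}\frac1N\sum_{i=1}^N\gamma^ig(x_i)\ge0.
$$

\noindent\emph{Step 1.} (A greedy control). Fix $\lambda\in(0,1]$ and a realization of the noise. At each point $s$ of a time grid, pick $g\in\cS_0$ that attains $F(\gamma_s,X^1_s,\dots,X^N_s)$. Use the feedback $\lambda g$ until the next grid point. This defines an element of $\cN(\cS)$. Let the mesh tend to zero. By \eqref{eq:taylor} and uniform continuity,
\begin{equation}
\label{eq:greedy}
V^N\le\frac1N\sum_i\sin w^i_1+2\lambda^2-\lambda\inf_{\by}\int_0^1F(\gamma_t,\bo_t+\by_t)\,\d t,
\end{equation}
where the infimum is over $\by\in\cY^N$ with $\max_i\|y^i\|_\infty\le\lambda$.

\smallskip
\noindent\emph{Step 2.} (The gain at $\by=0$). Let $t\le1/2$. Given the past up to $t$, the variables $\gamma^i_t$ are independent and centered. Their absolute first moments are at least $c(\sigma)>0$. The points $\omega^i_t$ are independent and uniform. Desymmetrization and the contraction principle \cite{LT} therefore give $\E F(\gamma_t,\bo_t)\ge c\,\bar\fR(\cS_0)$. Hence, for some $c_0>0$,
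$$
\E\int_0^1F(\gamma_t,\bo_t)\,\d t\ge c_0\varrho.
$$

\noindent\emph{Step 3.} (Small shifts preserve the gain). Let $1/\eta$ be a positive integer. Obtain $\theta$ from $\gamma$ by freezing it on consecutive intervals of length $\eta^2$ and rounding to $\eta\Z\cap[-2,2]$. Replacing $\gamma$ by $\theta$ changes the integral in \eqref{eq:greedy} by at most $\frac1N\sum_i\int_0^1|\gamma^i_t-\theta^i_t|\,\d t$, uniformly in $\by$. The mean of this error is at most $C\eta$.

The path $\theta$ takes at most $(5/\eta)^{N/\eta^2}$ values. Apply Lemma \ref{lem:davie} with $r:=\eta^6$ to the family of all functions $\pm F_\theta$, where $F_\theta(t,\bx):=F(\theta_t,\bx)$. This gives
$$
\E\max_\theta\sup_{\by}|T_0(F_\theta,\by)-T_r(F_\theta,\by)|\le C\eta.
$$
Choose $\lambda:=\eta^4$. By \eqref{eq:lipT}, $|T_r(F_\theta,\by)-T_r(F_\theta,0)|\le C\eta$ for all $\by$ allowed in \eqref{eq:greedy}. So the infimum there has mean at least $c_0\varrho-C\eta$. Since $\E\sin w^i_1=0$,
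$$
\E V^N\le2\eta^8-\eta^4(c_0\varrho-C\eta).
$$
Taking $\eta$ comparable to a small multiple of $\varrho$ gives $\E V^N\le-c\varrho^5$.
\end{proof}

The last example shows that the complexity of the slices alone does not control the Euler scheme, however small the step.

\begin{example}
\label{ex:euler}
In the model \eqref{eq:model}, fix $\tau>0$, $\delta\in(0,1)$ and an integer $M\ge\pi/(\delta\tau)$. Let
$$
\cS:=\{(1-\delta)\sin(Mx^1)+\delta g\ :\ g\text{ Lipschitz},\ |g|\le1\},
$$
and use $\cN(\cS)$. Then $\fR(\cS)\le\delta$ for every $N$.

When the particles are at distinct points, the values $g(X^i_t)$ can be chosen freely. This moves the next position of each particle over a full period of $\sin(Mx^1)$. So we can bring the next value of the sine within $\delta$ of any target in $[-1,1]$, while keeping the positions distinct. Hence, from the second step on, every array of actions can be reproduced up to $3\delta$.

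Take the targets $\lambda\operatorname{sign}\gamma^i_{\underline t}$, with a small constant $\lambda$. By \eqref{eq:taylor}, $\E V^N\le-c+C(\delta+\tau)$ for every $N$, where $c>0$ and $C$ depend only on $\sigma$. In continuous time, Theorem \ref{thm:rate} shows that the same class satisfies $\E V^N\ge-C(\delta+\delta_N)^{1-\kappa}$.
\end{example}

\section{Conclusions}
\label{sec:concl}

In continuous time and with non-degenerate additive noise, training on one simulation obeys the same criterion as static learning, at essentially the same rate. The noise prevents the dynamics from accumulating the complexity of the different dates. Dependence on the measure has no statistical cost, provided that the trained feedback is used along its recorded flow.

Several questions remain. We assume bounded coefficients, and our constants depend on the dimension, although the exponent in Theorem \ref{thm:rate} does not. We do not know whether that theorem holds with $\kappa=0$, or whether $K\sqrt\tau$ is the best discretization term. Our proofs do not cover state-dependent volatility. Finally, the results apply to whatever control the optimizer returns, but they do not show that gradient descent finds a minimizer.

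\appendix
\section{Proof of Lemma \ref{lem:contr}}

We follow the route of \cite{FR,SST}. By scaling, let $B=1$. A set of points is \emph{$\gamma$-shattered} if there are levels at these points with the following property: for every choice of signs, some $u_\theta$ lies at least $\gamma/2$ above or below each level, according to the signs. Let $\mathsf v(\gamma)$ be the largest cardinality of such a set.

If $N$ points are $\gamma$-shattered, then $\rho\ge\gamma/2$. If $k<N$ points are $\gamma$-shattered, repeat each of them $\lfloor N/k\rfloor$ times. Khintchine's inequality then gives $\rho\ge\frac\gamma4\sqrt{k/N}$. Hence
\begin{equation}
\label{eq:fat}
\mathsf v(\gamma)\le16N\rho^2/\gamma^2,\qquad\gamma>2\rho.
\end{equation}

We use a theorem of Rudelson and Vershynin \cite[Theorem 4.4]{RV}; see also \cite[Lemma 2]{FR}. It gives universal constants $c,C>0$ such that, for $0<\gamma<1$, the $\gamma$-covering number of a class bounded by one, in the supremum norm on $k$ points, has logarithm at most
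$$
C\,\mathsf v\log^2\big(e^2k/(\mathsf v\gamma)\big),\qquad\mathsf v:=\mathsf v(c\gamma)\wedge k.
$$
This expression is increasing in $\mathsf v\le k$.

We may assume that $4\rho/c<1$, since otherwise the bound $\fR(\{g_\theta\})\le2$ suffices. Fix $s_1,\dots,s_N\in S$. Apply the covering bound, with $k=NM$, to the points of $S'(s_1),\dots,S'(s_N)$. By \eqref{eq:fat}, for $4\rho/c\le\gamma<1$ the logarithm of the covering number is at most
$$
CN\rho^2\gamma^{-2}\log^2(2+M/\rho).
$$
By hypothesis, the set of vectors $(g_\theta(s_i))_{i\le N}$ has diameter at most $2$ and satisfies the same bound at radius $2\gamma$. Dudley's inequality now yields
$$
\fR(\{g_\theta\};s)\le C\rho+C\rho\log(2+M/\rho)\int_{4\rho/c}^1\frac{\d\gamma}\gamma\le C\rho\log^2(2+M/\rho).
$$
This proves the lemma. \qed

\end{document}
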